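# On the Complexity of the Split Feasibility Problem in Arbitrary Finite-Dimensional Banach Spaces with Applications

Claude

*Autonomous unpublished manuscript*

We study how many evaluations of a linear operator and its adjoint are needed to solve a consistent split feasibility problem to relative accuracy $\varepsilon$, when all other computation is free. Suppose that one space is a Hilbert space and the other is an arbitrary Banach space of dimension $d$. We prove that the worst-case number for deterministic algorithms is
$$\min\{\varepsilon^{-2},\ d^{1/3}\varepsilon^{-2/3},\ d\},$$
up to a factor $O((\log d)^{1/3})$. In particular, with a Hilbert domain and a worst-case target norm, no deterministic algorithm improves the order of the self-adaptive CQ algorithm during the first $\sqrt{d/\log d}$ steps. Acceleration becomes possible after about $\sqrt d$ steps. If both spaces are arbitrary and $d$-dimensional, the deterministic complexity at accuracy $1/2$ lies between $d^{1/2}$ and $d^{3/5}$, up to logarithmic factors. Randomized algorithms then need at least order $(d/\log d)^{1/5}$ evaluations at accuracy $1/3$. Applications to split common fixed points, least squares, and matrix games are given.

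## 1. Introduction

Let $E_1$ and $E_2$ be real Banach spaces, let $C\subset E_1$ and $Q\subset E_2$ be nonempty closed convex sets, and let $A:E_1\to E_2$ be a bounded linear operator. The split feasibility problem (SFP) of Censor and Elfving [1] is to
$$\text{find } x\in\Omega:=C\cap A^{-1}(Q).\tag{1}$$

In Hilbert spaces the standard method is the CQ algorithm of Byrne [2]. It avoids inverting $A$ and only evaluates $A$ and $A^*$. López et al. [3] gave a step size that does not involve $\|A\|$. Banach space methods were developed by Schöpfer et al. [4], Ma et al. [5], and Li [6], among others.

In [5, 6], the space $E_1$ is 2-uniformly convex and 2-uniformly smooth. By Kwapień's theorem [7], it is then isomorphic to a Hilbert space, so the non-Hilbertian geometry lies in $E_2$. When $E_1$ is a Hilbert space, the self-adaptive CQ algorithm reads
$$x_{n+1}=P_C\Big(x_n-\frac{\delta_n}{\|A^*j_n\|^2}A^*j_n\Big),\qquad \delta_n=\operatorname{dist}(Ax_n,Q).\tag{2}$$
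Here $j_n\in E_2^*$ is a unit functional with $\langle Ax_n-w,j_n\rangle\ge\delta_n$ for all $w\in Q$, and the iteration stops if $\delta_n=0$. A step of this kind drives the algorithms of [6]. The best residual after $N$ steps of (2) is $O(N^{-1/2})$.

If both spaces are Hilbert spaces, the optimal order is $N^{-1}$ [8, 9]. It is therefore natural to ask how much of the slowness in Banach spaces is due to the algorithms and how much is due to the problem.

Sharp answers are known for particular norms. Kornowski and Shamir [10] and Karmarkar, O'Carroll, and Sidford [11, 12] determined, up to logarithmic factors, the deterministic complexity of matrix games on two simplices and on a simplex and a Euclidean ball. Guzmán and Nemirovski [13] proved lower bounds for smooth convex minimization in $\ell_p$ spaces. Their hard objectives are general convex functions, so those bounds do not cover a problem whose only unknown part is a linear operator.

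In this paper, motivated by [5, 6], we consider all norms of a given dimension $d$. The table gives the worst-case optimal residual of deterministic algorithms after $1\le N\le d/2-1$ queries, up to absolute constants. A solution of norm at most one is assumed to exist, and $\gamma_2$ denotes the norm of factorization through a Hilbert space.

| Setting | Lower bound | Upper bound |
|---|---|---|
| One Hilbert space, $\lVert A\rVert\le1$ | $\min\{N^{-1/2},\sqrt{d/\log d}\,N^{-3/2}\}$ | $\min\{N^{-1/2},\sqrt d\,N^{-3/2}\}$ |
| Two arbitrary spaces, $\gamma_2(A)\le1$ | $\min\{1,dN^{-2}\}/\log d$ | $\min\{1,dN^{-2}\}$ |
| Two arbitrary spaces, $\lVert A\rVert\le1$ | $\min\{1,dN^{-2}/\log d\}$ | $\min\{1,\ dN^{-3/2},\ \sqrt d\,(\log d)^{1/3}N^{-5/6}\}$ |

The first row is our main result. The first two rows are sharp up to logarithmic factors, and the third is not. The lower bounds hold already for linear equations $Ax=b$.

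Several ingredients come from earlier work. Our algorithms learn a low-rank model of $A$ and charge their errors to a Frobenius-type norm, an idea of [11]. We combine it with the projection step of Solodov and Svaiter [14] and with mirror prox [9]. Our deterministic lower bounds use a resisting oracle as in [8].

The main new ingredient is a norm of dimension only $O(N^2\log N)$ in which such an oracle can resist for $N$ steps at constant cost. Its construction draws on the James tree space [15], tree codes [16], model-based restricted isometries [17], and matrix pessimistic estimators [18]. The randomized bound uses Gaussian masking, as in [19].

## 2. Preliminaries

Throughout, $d\ge4$, logarithms are natural, and $c,K>0$ are absolute constants that may change from line to line. The closed unit ball of $E$ is $B_E$. Euclidean norms are written $|\cdot|$, and $B_2^d$ is the Euclidean unit ball of $\mathbb R^d$.

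For an operator between Hilbert spaces, $|A|_1$, $|A|_2$, and $|A|_\infty$ are the nuclear, Hilbert–Schmidt, and operator norms. For orthonormal systems $\{\xi_n\}$ and $\{\zeta_n\}$,
$$\sum_n|\langle A\xi_n,\zeta_n\rangle|^r\le|A|_r^r,\qquad r=1,2.\tag{3}$$
We put $\gamma_2(A)=\inf\|U\|\|V\|$, taken over all factorizations $A=UV$ through a Hilbert space.

An *algorithm* knows $E_1,E_2,C,Q$. It learns about $A$ only through *queries*: it submits $(x,y)\in E_1\times E_2^*$ and receives $(Ax,A^*y)$. Queries may depend on earlier answers in any way, and other computation is not counted. The output is a point $\hat x\in C$.

Problem (1) is *normalized* if
$$0\in C,\qquad\|A\|\le1,\qquad\Omega\cap B_{E_1}\ne\emptyset.$$
Define
$$e_N(E_1,E_2)=\inf\ \sup\ \operatorname{dist}(A\hat x,Q),$$
where the infimum is over deterministic algorithms with at most $N$ queries and the supremum is over normalized problems. Define $e_N^\gamma$ in the same way, with $\gamma_2(A)\le1$ in place of $\|A\|\le1$. The output $\hat x=0$ shows that $e_N^\gamma\le e_N\le1$. If either space has dimension $d$, then $d$ queries determine $A$, so $e_d=0$.

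**Lemma 1** (John's theorem, see [20]). *Every $d$-dimensional Banach space $E$ has a Euclidean norm $|\cdot|\le\|\cdot\|$ for which $I=\sum_i c_i\,p_i\otimes p_i$, where $c_i>0$, $\sum_ic_i=d$, and $|p_i|=\|p_i\|=1$.*

Consequently, every operator $V$ from $E$ to a Hilbert space satisfies
$$|V|_2^2=\sum_ic_i|Vp_i|^2\le d\|V\|^2.\tag{4}$$

**Lemma 2** (see [21]). *Let $k\le d$, and let a $d\times k$ matrix have independent $N(0,1/d)$ entries. For every $\tau>0$, with probability at least $1-2e^{-\tau^2/2}$, all its singular values are within $(\sqrt k+\tau)/\sqrt d$ of $1$.*

**Lemma 3.** *Let $\dim E=d$ and let $k\ge1$ be an integer. There are a Euclidean norm on $E$, with its dual Euclidean norm on $E^*$, a set $T\subset B_{E^*}$ of at most $e^k$ points, and a subspace $W\subset E$ of codimension at most $k$ such that:*

*(a) every point of $B_{E^*}$ is within Euclidean distance $1$ of $T$;*

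*(b) $|w|\le K(d\log d/k)\|w\|$ for all $w\in W$.*

*Proof.* We combine three theorems from [22, Chapters 2, 3, and 5]. For a standard Gaussian vector $g$, put $\ell=\mathbb E\|g\|_E$ and $\ell^*=\mathbb E\|g\|_{E^*}$.

By the theorem of Figiel, Tomczak-Jaegermann, and Pisier, some Euclidean structure satisfies $\ell\ell^*\le Kd\log d$. By Sudakov's inequality, $B_{E^*}$ has a Euclidean $(K\ell/\sqrt k)$-net of at most $e^k$ points. By the low $M^*$ estimate of Pajor and Tomczak-Jaegermann, $|w|\le K\ell^*\|w\|/\sqrt k$ on a subspace of codimension at most $k$. Now rescale the Euclidean structure so that the radius of the net is $1$. □

## 3. Main Results

We begin with an algorithm for two Hilbert spaces. Assume that $0\in C$ and $\Omega\neq\emptyset$. We also assume $0\notin Q$, since otherwise $0$ is a solution.

**Algorithm 1.** Put $q_1=P_Q0$, $x_1=0$, $\lambda_1=|q_1|/|A^*q_1|$, and $(u_2,v_2)=(0,0)$. Write $\Lambda_n=\lambda_1+\dots+\lambda_n$. For $n\ge2$, perform the following steps.

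*Step 1.* Let $m$ be the power of $2$ with $m<n\le2m$, and put $\eta_n=12\Lambda_m/m$.

*Step 2.* Query $(u_n,v_n)$. Let $P_n$ and $P_n'$ be the orthogonal projections onto
$$\operatorname{span}\{u_2,\dots,u_n,x_2,\dots,x_{n-1}\}\quad\text{and}\quad\operatorname{span}\{v_2,\dots,v_n,y_2,\dots,y_{n-1}\}.$$
Put $R_n=(I-P_n')A(I-P_n)$. The operator $A_n=A-R_n=AP_n+P_n'A-P_n'AP_n$ is known from the queries.

*Step 3.* Compute
$$\begin{cases}
x_n=\operatorname{argmin}_{x\in C}\{|x-u_n|^2+\eta_n^2\operatorname{dist}(A_nx+v_n/\eta_n,Q)^2\},\\
q_n=P_Q(A_nx_n+v_n/\eta_n),\\
y_n=v_n+\eta_n(A_nx_n-q_n).
\end{cases}\tag{5}$$

*Step 4.* Query $(x_n,y_n)$. With $w_n=(u_n,v_n)$ and $z_n=(x_n,y_n)$, put
$$\begin{cases}
r_n=(R_n^*y_n,-R_nx_n),\qquad s_n=|r_n|/|w_n-z_n|,\\
f_n=(w_n-z_n)/\eta_n+r_n,\qquad\lambda_n=\eta_n/(1+\eta_n^2s_n^2),\\
w_{n+1}=w_n-\lambda_nf_n,
\end{cases}\tag{6}$$
where $s_n=0$ if $w_n=z_n$.

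The $n$th output is $\bar x_n=\Lambda_n^{-1}\sum_{i\le n}\lambda_ix_i\in C$. It costs at most $2n-1$ queries. Neither a norm of $A$ nor a bound on a solution is used.

**Lemma 4.** *The algorithm is well defined, and $\operatorname{dist}(A\bar x_n,Q)\le2|p|/\Lambda_n$ for all $p\in\Omega$.*

*Proof.* Since $\langle Ap,q_1\rangle\ge|q_1|^2>0$, we have $A^*q_1\ne0$ and $\lambda_1|Ax_1-q_1|\le|p|$. The minimization in (5) is strongly convex, so it has a unique solution.

Let $n\ge2$ and write $f_n=(g_n,h_n)$. By (5), $h_n=q_n-Ax_n$. The optimality conditions in (5) give
$$\langle(x_n-u_n)/\eta_n+A_n^*y_n,\ p-x_n\rangle\ge0,\qquad\langle y_n,Ap-q_n\rangle\le0.$$
Hence $\langle g_n,x_n-p\rangle\ge\langle y_n,Ax_n-Ap\rangle\ge-\langle y_n,h_n\rangle$. For any $y$ and $w=(p,y)$, it follows that
$$\langle f_n,z_n-w\rangle\ge\langle Ax_n-q_n,y\rangle.\tag{7}$$

Because $R_nu_n=0$ and $R_n^*v_n=0$, the vector $r_n$ is orthogonal to $w_n-z_n$, and it vanishes if $w_n=z_n$. Thus $\langle f_n,w_n-z_n\rangle=\lambda_n|f_n|^2$, and
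$$|w_{n+1}-w|^2=|w_n-w|^2-2\lambda_n\langle f_n,z_n-w\rangle-\lambda_n^2|f_n|^2.$$
Summing and using (7), we obtain
$$2\Big\langle\sum_{i=2}^n\lambda_i(Ax_i-q_i),y\Big\rangle\le|p|^2+|y|^2.$$
Taking $y$ to be the sum on the left shows that this sum has norm at most $|p|$. Add the term $i=1$, divide by $\Lambda_n$, and use the convexity of $Q$. □

**Lemma 5.** *For $r\in\{1,2\}$ and $p\in\Omega$,*
$$\operatorname{dist}(A\bar x_n,Q)\le1536\,|A|_r\,|p|\,n^{-1-1/r}.$$

*Proof.* We may assume $|A|_r<\infty$. If $R_nx_n\neq0$, let $\xi_n$ and $\zeta_n$ be the unit vectors in the directions of $(I-P_n)x_n$ and $R_nx_n$, and put $\alpha_n=\langle A\xi_n,\zeta_n\rangle$. Otherwise put $\alpha_n=0$. Then
$$|R_nx_n|=\alpha_n|(I-P_n)x_n|\le\alpha_n|x_n-u_n|.$$

We have $\xi_n\in\operatorname{ran}P_{n+1}\ominus\operatorname{ran}P_n$. By (6), $R_nx_n$ is a linear combination of $v_n,y_n,v_{n+1}$, so $\zeta_n\in\operatorname{ran}P'_{n+1}\ominus\operatorname{ran}P'_n$. Both systems are therefore orthonormal, and (3) gives $\sum\alpha_n^r\le|A|_r^r$. The same argument for $R_n^*y_n$ gives numbers $\alpha_n'$ with the same bound. Since $s_n\le\max\{\alpha_n,\alpha_n'\}$, we get $\sum s_n^r\le2|A|_r^r$.

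We claim that $\Lambda_m\ge m^{1+1/r}/(192|A|_r)$ whenever $m$ is a power of $2$. This holds for $m=1$, as $\lambda_1\ge1/|A|_\infty$. Assume it for $m$.

If $\Lambda_m>m^{1+1/r}/(48|A|_r)$, the claim for $2m$ follows from $\Lambda_{2m}\ge\Lambda_m$. Otherwise, note that at least $m/2$ indices $n\in(m,2m]$ satisfy $s_n\le4m^{-1/r}|A|_r$. For these indices $\eta_ns_n\le1$, so $\lambda_n\ge6\Lambda_m/m$. Hence $\Lambda_{2m}\ge4\Lambda_m$, which again gives the claim.

It follows that $\Lambda_n\ge n^{1+1/r}/(768|A|_r)$ for all $n$. Now apply Lemma 4. □

**Theorem 1.** *Let $H$ be a Hilbert space, and let $E,E_1,E_2$ be Banach spaces of dimension $d$. For all $N\ge1$,*
$$\max\{e_N(H,E),\,e_N(E,H)\}\le K\min\{N^{-1/2},\ \sqrt d\,N^{-3/2}\},$$
$$e_N(E_1,E_2)\le KdN^{-3/2},\qquad e^\gamma_N(E_1,E_2)\le KdN^{-2}.$$

*Proof.* Apply Lemma 1 to the domain and to the dual of the target, leaving $H$ unchanged. Then $|x|\le\|x\|$ in the domain and $\|w\|\le|w|$ in the target.

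If one space is $H$, then (4), applied to $A$ or $A^*$, gives $|A|_2\le\sqrt d$. For two arbitrary spaces, the two decompositions of the identity give
$$|A|_2^2=\sum_{i,j}c_ic_j'\langle Ap_i,p_j'\rangle^2\le d^2.$$
If $A=UV$ factors through a Hilbert space, then $|A|_1\le|U^*|_2|V|_2\le d\|U\|\|V\|$. Thus Lemma 5 proves every bound except $KN^{-1/2}$.

Let $p$ be a solution with $\|p\|\le1$. If the domain is $H$, run (2) from $x_1=0$. Since $\langle x_n-p,A^*j_n\rangle\ge\delta_n$, we have $|x_{n+1}-p|^2\le|x_n-p|^2-\delta_n^2$. Hence $\min_{i\le n}\delta_i\le n^{-1/2}$.

If the target is $H$, use the following Frank–Wolfe iteration. Put $b_0=0$. Let $(x_n,q_n)$ minimize $\langle Ax-q,b_{n-1}\rangle$ over $(C\cap B_E)\times(Q\cap B_H)$, and put $b_n=b_{n-1}+Ax_n-q_n$. The minimum is nonpositive because $(p,Ap)$ is feasible. Hence $|b_n|^2\le|b_{n-1}|^2+4$, and the average of $x_1,\dots,x_n$ has residual at most $2n^{-1/2}$.

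Both iterations use two queries per step. □

We turn to lower bounds. Let $\mathbf 1_j\in\mathbb R^M$ have its first $j$ entries equal to $1$ and the others equal to $0$. Put
$$\Delta=\operatorname{conv}\{\pm\mathbf 1_j:0\le j\le M\}.$$

**Definition 1.** A Banach space $E$ is *$(M,\kappa)$-evasive* if there is a rule with the following properties. Subspaces $F_1,\dots,F_M\subset E$ of dimension at most $M$ are presented one at a time. After seeing $F_k$, the rule selects $a_k\in E^*$ vanishing on $F_k$. At the end, the map $Gx=(\langle x,a_k\rangle)_{k\le M}$ always satisfies
$$\mathbf 1_M\in G(B_E)\subset\Delta+\kappa B_2^M.\tag{8}$$

Such a space is also $(M',\kappa)$-evasive for $M'\le M$. A Hilbert space of dimension at least $2M$ is $(M,\sqrt M)$-evasive: take $a_k$ of length $\sqrt M$, orthogonal to $F_k$ and to $a_1,\dots,a_{k-1}$.

Define $D:\mathbb R^M\to\mathbb R^M$ by $(D\beta)_k=\beta_k-\beta_{k+1}$, where $\beta_{M+1}=0$. Then $|D|_\infty\le2$ and $|D^T\mathbf 1_j|\le\sqrt2$. For $j\geq1$, $D\mathbf 1_j$ is the $j$th unit vector. Expanding, we find that for $\alpha\in\Delta+\kappa_1B_2^M$ and $\beta\in\Delta+\kappa_2B_2^M$,
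$$|\langle\alpha,D\beta\rangle|\le(1+2\kappa_1)(1+2\kappa_2).\tag{9}$$

**Lemma 6.** *Let $M=N+1$. Suppose that $E_1$ is $(M,\kappa_1)$-evasive, $E_2$ is reflexive, and $E_2^*$ is $(M,\kappa_2)$-evasive. Then*
$$e_N(E_1,E_2)\ge\frac1{(1+2\kappa_1)(1+2\kappa_2)}.$$
*If $\kappa_1=\kappa_2=\kappa$, then also $e_N^\gamma(E_1,E_2)\ge1/\big(4(1+\log M+\kappa^2)\big)$. Both bounds hold with $Q$ a singleton, for $C=E_1$ as well as for $C=B_{E_1}$.*

*Proof.* The rule for $E_1$ will select $a_1,\dots,a_M\in E_1^*$, and the rule for $E_2^*$ will select $w_1,\dots,w_M\in E_2$. Let $G$ and $G'$ be the associated maps. With $w_{M+1}=0$, define
$$A_0x=\sum_{j=1}^M\langle x,a_j\rangle(w_j-w_{j+1}),\quad\text{so that}\quad\langle A_0x,y\rangle=\langle Gx,DG'y\rangle.\tag{10}$$
Put $L=(1+2\kappa_1)(1+2\kappa_2)$ and $A=A_0/L$. Select $w_1$ by presenting the zero subspace, and announce $Q=\{w_1/L\}$.

When the $k$th query $(x_k,y_k)$ arrives, select $a_k$ vanishing on $x_1,\dots,x_k$, and select $w_{k+1}$ annihilated by $y_1,\dots,y_k$. Whatever is selected later,
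$$A_0x_k=\sum_{j<k}\langle x_k,a_j\rangle(w_j-w_{j+1}),\qquad A_0^*y_k=\sum_{j\le k}\langle w_j-w_{j+1},y_k\rangle a_j.$$
Thus the query can be answered using only vectors already selected. After the output $\hat x$ is given, select $a_M$ vanishing on $x_1,\dots,x_N,\hat x$. The algorithm is deterministic, so it produces this same run on the completed operator $A$.

By (9), $\|A\|\le1$. Choose $x^\dagger\in B_{E_1}$ and $y^\dagger\in B_{E_2^*}$ with $Gx^\dagger=G'y^\dagger=\mathbf 1_M$. Then $A_0x^\dagger=w_1$, so the problem is normalized. Moreover,
$$\langle w_1-A_0\hat x,y^\dagger\rangle=1-\langle\hat x,a_M\rangle=1.$$
Hence $\operatorname{dist}(A\hat x,Q)\ge1/L$.

For the second bound, put $\hat\alpha(\theta)=\sum_k\alpha_ke^{ik\theta}$ and consider the Hilbertian norm
$$|\alpha|_*^2=\frac1{2\pi}\int_{-\pi}^\pi|1-e^{i\theta}|\,|\hat\alpha(\theta)|^2\,d\theta.$$
Parseval's identity gives $|\langle\alpha,D\beta\rangle|\le|\alpha|_*|\beta|_*$ and $|\alpha|_*^2\le2|\alpha|^2$. Also,
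$$|\mathbf 1_j|_*^2\le\frac1{2\pi}\int_{-\pi}^{\pi}2\min\{M,\pi/|\theta|\}\,d\theta=2(1+\log M).$$
Thus $A_0$ factors through $(\mathbb R^M,|\cdot|_*)$, and
$$\gamma_2(A_0)\le2\big(\sqrt{1+\log M}+\kappa\big)^2\le4(1+\log M+\kappa^2).$$
Repeat the argument with the last number as $L$. □

It remains to construct evasive spaces of small dimension. A *word* is a finite sequence over $\{1,\dots,d\}$, and a *branch* is a word of length $M$. We write $t|k$ for the prefix of $t$ of length $k$, and $ti$ for $t$ followed by the letter $i$. Put
$$\delta=18\sqrt{M\log d/d}.$$

**Lemma 7.** *If $\delta\le1/8$, there are vectors $u_t\in\mathbb R^d$, indexed by the nonempty words of length at most $M$, with the following properties. For a branch $t$, let $U_t$ be the matrix with columns $u_{t|1},\dots,u_{t|M}$, and let $z_t=U_t\mathbf 1_M$.*

*(a) $|U_t^TU_t-I|_\infty\le\delta$ for every branch $t$. In particular, $|z_t|^2\le2M$.*

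*(b) If the longest common prefix of branches $s,t$ has length $j$, then $|U_t^Tz_s-\mathbf 1_j|\le\delta\sqrt M$.*

*(c) $\sum_{i=1}^du_{ti}u_{ti}^T\preceq9I$ for every word $t$ of length less than $M$.*

*(d) The vectors $z_t$ span $\mathbb R^d$.*

*Proof.* Take the $u_t$ independent with law $N(0,I/d)$. Then (d) holds almost surely.

Apply Lemma 2 with $\tau=4\sqrt{M\log d}$ to two families of matrices. For each pair of branches $s,t$, let $V$ have one column $u_v$ for each nonempty word $v$ that is a prefix of $s$ or of $t$. For each word $t$ of length less than $M$, take the matrix with columns $u_{t1},\dots,u_{td}$. There are at most $2d^{2M}$ matrices, so the total failure probability is at most $4d^{-6M}<1$. Fix an outcome without failures for which (d) holds.

The matrices of the second family have norm at most $2+\tau/\sqrt d\le3$, which gives (c). Each $V$ has at most $2M$ columns, so its singular values are within $(\sqrt{2M}+\tau)/\sqrt d\le\delta/3$ of $1$. Hence $|V^TV-I|_\infty\le\delta$, which gives (a).

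Finally, $z_s=V\chi$, where $\chi$ is the indicator of the prefixes of $s$. Thus $|V^Tz_s-\chi|\le\delta\sqrt M$. Restricting to the prefixes of $t$ gives (b). □

**Lemma 8.** *If $2M\le d$, there is a $d$-dimensional $(M,\kappa)$-evasive space with*
$$\kappa=216\,M\sqrt{\log d/d}.$$

*Proof.* Note that $\kappa=12\delta\sqrt M$. If $\delta>1/8$, then $\kappa>\sqrt M$ and Euclidean space suffices. Otherwise, take the vectors of Lemma 7, put $\rho=3\delta\sqrt M$, and let $E$ be $\mathbb R^d$ with unit ball
$$B_E=\operatorname{conv}\{\pm z_t:t\text{ is a branch}\}+2\rho B_2^d.\tag{11}$$

The rule will choose a branch $t$ letter by letter and set
$$p_k=P_{F_k}u_{t|k},\qquad a_k=u_{t|k}-p_k,$$
where $P_{F_k}$ is the orthogonal projection. Then $a_k$ vanishes on $F_k$. We must keep the matrix $P$ with columns $p_1,\dots,p_M$ small in operator norm.

Put $b=18M/d$ and $\Sigma_k=b^{-1}\sum_{j\le k}p_jp_j^T$. Suppose that $v=t|(k-1)$ has been chosen and $F_k$ is presented. Let
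$$X_i=b^{-1}(P_{F_k}u_{vi})(P_{F_k}u_{vi})^T,\qquad1\le i\le d.$$
By Lemma 7(c), $\sum_iX_i\preceq(d/2M)P_{F_k}$, so $\sum_i\operatorname{tr}X_i\le d/2$. Hence at least $d/2$ indices satisfy $X_i\preceq I$. The average of $X_i$ over these indices is at most $I/M$, and each of them satisfies $e^{X_i}\preceq I+2X_i$.

By the Golden–Thompson inequality $\operatorname{tr}e^{\Sigma+X}\le\operatorname{tr}(e^\Sigma e^X)$, one of these indices satisfies
$$\operatorname{tr}e^{\Sigma_{k-1}+X_i}\le(1+2/M)\operatorname{tr}e^{\Sigma_{k-1}}.$$
Choose it as the $k$th letter. At the end, $\operatorname{tr}e^{\Sigma_M}\le e^2d$, and therefore
$$|P|_\infty^2=b\,|\Sigma_M|_\infty\le b(2+\log d)\le\delta^2.$$

By Lemma 7(a), the $M$ singular values of $G=(U_t-P)^T$ lie in $[3/4,5/4]$. Thus
$$\tfrac32\rho B_2^M\subset G(2\rho B_2^d)\subset\tfrac52\rho B_2^M.\tag{12}$$
For every branch $s$, with $j$ as in Lemma 7(b),
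$$|Gz_s-\mathbf 1_j|\le\delta\sqrt M+\delta|z_s|\le\rho.\tag{13}$$
By (11)–(13), $G(B_E)\subset\Delta+4\rho B_2^M$, and $4\rho=\kappa$. Taking $s=t$ in (13) and using the first inclusion in (12) gives $\mathbf 1_M\in G(B_E)$. □

**Theorem 2.** *Let $1\le N\le d/2-1$ and $\kappa=216(N+1)\sqrt{\log d/d}$. There is a $d$-dimensional Banach space $E$, depending on $N$, such that*
$$\min\{e_N(\ell_2,E^*),\,e_N(E,\ell_2)\}\ge c\min\Big\{N^{-1/2},\ \sqrt{d/\log d}\;N^{-3/2}\Big\},$$
$$e_N(E,E^*)\ge(1+2\kappa)^{-2},\qquad e_N^\gamma(E,E^*)\ge\frac{c}{\log d}\min\{1,dN^{-2}\}.$$
*These bounds hold already for linear equations $Ax=b$.*

*Proof.* Take $E$ from Lemma 8 with $M=N+1$. Since $\ell_2$ is $(M,\sqrt M)$-evasive, Lemma 6 bounds the first two quantities below by $(1+2\sqrt M)^{-1}(1+2\kappa)^{-1}$. The other assertions follow from Lemma 6 with $\kappa_1=\kappa_2=\kappa$. □

Theorems 1 and 2, together with $e_d=0$, give the main result.

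**Corollary 1.** *For $0<\varepsilon\le1$, let $N(d,\varepsilon)$ be the least positive integer $N$ such that $e_N(\ell_2,E)\le\varepsilon$ for every $d$-dimensional Banach space $E$. Then*
$$c\min\Big\{\varepsilon^{-2},\Big(\frac d{\log d}\Big)^{1/3}\varepsilon^{-2/3},d\Big\}\le N(d,\varepsilon)\le K\min\{\varepsilon^{-2},d^{1/3}\varepsilon^{-2/3},d\}.$$
*The same holds with $e_N(E,\ell_2)$ in place of $e_N(\ell_2,E)$.*

For two arbitrary spaces and a fixed accuracy, Theorem 1 uses $O(d^{2/3})$ queries. We next lower this exponent by splitting each variable into a part described by a finite net and a Euclidean remainder.

Consider a normalized problem with $\dim E_1=\dim E_2=d$, and fix integers $k,n\ge1$. Apply Lemma 3 to $E_2$, and call the resulting set $T_2$. At most $k$ queries, on a basis of $W^\perp$, determine the subspace $X=A^{-1}(W)$. It has codimension at most $k$. Give $X$ the Euclidean norm of Lemma 1.

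The unit ball of $E_1/X$ has a $\frac12$-net of at most $5^k$ points, whose convex hull contains half of that ball. Lifting and doubling the net gives a set $T_1\subset2B_{E_1}$ with $B_{E_1}\subset\operatorname{conv}T_1+X$.

Let $Z$ consist of all $z=(\mu,\nu,\xi,\zeta)$ such that $\mu$ and $\nu$ are probability vectors on $T_1$ and $T_2$, $\xi\in X$, $\zeta\in E_2^*$, $|\zeta|\le1$, and
$$x(z):=\sum_{a\in T_1}\mu_aa+\xi\in C\cap B_{E_1},\qquad y(z):=\sum_{b\in T_2}\nu_bb+\zeta\in B_{E_2^*}.$$
Then $\|\xi\|\le3$, the set $Z$ is compact and convex, and $(x(z),y(z))$ ranges over all of $(C\cap B_{E_1})\times B_{E_2^*}$.

Write $z'=(\mu,\nu)$ and $z''=(\xi,\zeta)$. Define two skew bilinear forms and a continuous convex function:
$$\mathcal S(z,w)=\langle Ax(z),y(w)\rangle-\langle Ax(w),y(z)\rangle,$$
$$\mathcal S_0(z,w)=\langle A\xi_z,\zeta_w\rangle-\langle A\xi_w,\zeta_z\rangle,\qquad h(z)=\max_{b\in Q\cap B_{E_2}}\langle b,y(z)\rangle.$$
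By (4) and Lemma 3(b), the Hilbert–Schmidt norm of $\mathcal S_0$, as a form in $z''$ and $w''$, is at most
$$F:=Kd^{3/2}(\log d)/k.$$

Put $q=1+1/k$. Since $z'$ has at most $5^{k+1}$ entries, $\|z'\|_1\le5\|z'\|_q$. For $z,w\in Z-Z$, we have $\|y(w)\|\le2$ and $\|\xi_z\|\le6$. Hence
$$|\langle Ax(z),y(w)\rangle-\langle A\xi_z,\zeta_w\rangle|\le4\|\mu_z\|_1+6\|\nu_w\|_1,$$
and so
$$|(\mathcal S-\mathcal S_0)(z,w)|\le30(\|z'\|_q+\|w'\|_q),\qquad z,w\in Z-Z.\tag{14}$$

Put $\alpha=\sqrt{n/k}$, $\tau=F/\sqrt n$, and
$$\Phi(z)=\tfrac{\alpha k}2\|z'\|_q^2+\tfrac\tau2|z''|^2,\qquad V(w,v)=\Phi(w)-\Phi(v)-\langle\nabla\Phi(v),w-v\rangle.$$
Then $0\le\Phi\le2\alpha k+5\tau$ on $Z$. The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ [23]. Therefore
$$V(w,v)\ge\tfrac\alpha2\|w'-v'\|_q^2+\tfrac\tau2|w''-v''|^2.\tag{15}$$

**Algorithm 2.** Start with $v=\operatorname{argmin}_Z\Phi$ and the skew form $\mathcal T=0$. Repeat the following steps until $n$ points have been accepted.

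*Step 1.* Find $z\in Z$ such that, for all $w\in Z$,
$$\mathcal S(v,w-z)+\mathcal T(z-v,w-z)+h(z)-h(w)\le\langle\nabla\Phi(z)-\nabla\Phi(v),w-z\rangle.\tag{16}$$

*Step 2.* Compute $v^+=\operatorname{argmin}_{w\in Z}\{V(w,v)-\mathcal S(z,w)+h(w)\}$. Put $f=z-v$ and $g=v^+-z$.

*Step 3.* If $(\mathcal S_0-\mathcal T)(f,g)\le\tau|f''||g''|$, accept $z$ and replace $v$ by $v^+$. Otherwise keep $v$, and add to $\mathcal T$ the Hilbert–Schmidt projection of $\mathcal S_0-\mathcal T$ onto the span of $f''\otimes g''-g''\otimes f''$.

The output $\hat x$ is the average of $x(z)$ over the accepted points.

**Lemma 9.** *Algorithm 2 is well defined, uses at most $k+9n$ queries including the preparation, and satisfies*
$$\operatorname{dist}(A\hat x,Q)\le902\sqrt{k/n}+5Fn^{-3/2}.$$

*Proof.* The left side of (16) minus its right side is continuous in $z$, concave in $w$, and zero for $w=z$. So Ky Fan's inequality provides a solution. Each of the three steps needs one query.

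A rejection lowers the squared Hilbert–Schmidt norm of $\mathcal S_0-\mathcal T$ by at least $\tau^2$. Hence there are at most $F^2/\tau^2=n$ rejections, and the query bound follows.

Use the identity
$$\langle\nabla\Phi(z)-\nabla\Phi(v),w-z\rangle=V(w,v)-V(w,z)-V(z,v).$$
Inequality (16) with $w=v^+$, and the optimality condition in Step 2, become
$$\mathcal S(z,g)+h(z)-h(v^+)\le(\mathcal S-\mathcal T)(f,g)+V(v^+,v)-V(v^+,z)-V(z,v),$$
$$\mathcal S(z,w-v^+)+h(v^+)-h(w)\le V(w,v)-V(w,v^+)-V(v^+,v).$$
For an accepted point, (14), (15), and the test in Step 3 give
$$(\mathcal S-\mathcal T)(f,g)-V(v^+,z)-V(z,v)\le2\max_{s\geq0}(30s-\alpha s^2/2)=900/\alpha.$$
Adding these inequalities and using $\mathcal S(z,z)=0$, we get
$$\mathcal S(z,w)+h(z)-h(w)\le V(w,v)-V(w,v^+)+900/\alpha.$$

Initially $V(w,v)\le2\alpha k+5\tau$. So the average $\bar z$ of the accepted points satisfies
$$\mathcal S(\bar z,w)+h(\bar z)-h(w)\le(2\alpha k+5\tau)/n+900/\alpha,\qquad w\in Z.$$
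Take $x(w)=p\in\Omega\cap B_{E_1}$. Since $h(\bar z)\ge\langle Ap,y(\bar z)\rangle$, the left side is at least $\langle A\hat x,y(w)\rangle-h(w)$. The maximum of this expression over $y(w)\in B_{E_2^*}$ is $\operatorname{dist}(A\hat x,Q\cap B_{E_2})$. □

**Theorem 3.** *Let $\dim E_1=\dim E_2=d$ and $0<\varepsilon\le1$. Every normalized problem can be solved deterministically to residual $\varepsilon$ with at most*
$$Kd^{3/5}(\log d)^{2/5}\varepsilon^{-6/5}$$
*queries.*

*Proof.* Put $\theta=\varepsilon^{4/5}d^{3/5}(\log d)^{2/5}$, so that the claimed bound is $K\theta/\varepsilon^2$. If $\theta<1$, then $\theta/\varepsilon^2\ge d$, and we query a basis. Otherwise, apply Lemma 9 with $k=\lceil\theta\rceil$ and $n=\lceil K'k/\varepsilon^2\rceil$. Since $k^{5/2}\ge\varepsilon^2d^{3/2}\log d$, both error terms are at most $\varepsilon/2$ for a large absolute constant $K'$. □

By Theorem 2, residual $1/2$ may require $c\sqrt{d/\log d}$ queries. Randomization cannot remove the polynomial dependence on $d$.

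**Theorem 4.** *Let $1\le N\le c(d/\log d)^{1/5}$. There are $d$-dimensional spaces $E_1,E_2$ and sets $C,Q$ with the following property. For every randomized algorithm with $N$ queries, there is an $A$ giving a normalized problem on which $\operatorname{dist}(A\hat x,Q)>1/3$ with probability at least $3/4$.*

*Proof.* Put $M=N+1$. By the choice of $c$, the number $M^5\log d/d$ is as small as we wish. In particular, Lemma 7 applies and $\rho:=\delta\sqrt M\le0.01$. Let $E_1=E_2^*$ be $\mathbb R^d$ with unit ball $B=\operatorname{conv}\{\pm z_t\}$, and put $C=B$.

*The random instance.* Choose independent uniform branches $t,t'$, except that the first letter of $t'$ is fixed. Define $A_0$ by (10) with $a_j=u_{t|j}$ and $w_j=u_{t'|j}$. Then $w_1$ is not random. Put
$$\tilde A=A_0+\sigma\Gamma,\qquad\sigma=\frac1{100M^{3/2}\sqrt{\log d}},$$
where $\Gamma$ has independent standard Gaussian entries. Set $A=\tilde A/2$ and $Q=w_1/2+0.05B_{E_2}$.

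Each $\langle\Gamma z_s,z_{s'}\rangle$ has standard deviation at most $2M$. A union bound gives $\|\sigma\Gamma\|\le0.08$ with probability at least $1-2d^{-6M}$. By Lemma 7(b), both $G(B)$ and $G'(B)$ lie in $\Delta+\rho B_2^M$, and both $Gz_t$ and $G'z_{t'}$ are within $\rho$ of $\mathbf 1_M$. Moreover,
$$\langle w_1-A_0x,y\rangle=\langle\mathbf 1_M-Gx,DG'y\rangle.$$
On the event $\|\sigma\Gamma\|\le0.08$, we therefore have
$$\begin{aligned}
\|\tilde A\|&\le(1+2\rho)^2+0.08\le1.2,\\
\|w_1-\tilde Az_t\|&\le\rho(1+2\rho)+0.08\le0.1,\\
\|w_1-\tilde Ax\|&\ge1-\langle x,a_M\rangle-\rho(3+2\rho)-0.08\qquad(x\in B).
\end{aligned}\tag{17}$$
The last line follows by taking $y=z_{t'}$. Thus the problem is normalized. If also $|\langle\hat x,a_M\rangle|\le0.05$, then $\|w_1-\tilde A\hat x\|\ge0.8$, and the residual is at least $0.35$.

*The information in the answers.* Fix the random seed of the algorithm. By Gram–Schmidt, we may assume that its queries $x_1,\dots,x_N$ are orthonormal, and likewise $y_1,\dots,y_N$.

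The first $k$ answers amount to the Hilbert–Schmidt projection of $\tilde A$ onto the span of all matrices $wx_i^T$ and $y_ia^T$ with $i\le k$. Let $\Pi_k$ project onto the part of this space orthogonal to the preceding one. The new observation is $\Pi_kA_0+\sigma\Pi_k\Gamma$. Given $t,t'$ and the past, $\Pi_k\Gamma$ is standard Gaussian on the range of $\Pi_k$. Also, $|\Pi_kY|_2^2\le|Yx_k|^2+|Y^Ty_k|^2$ for every matrix $Y$.

Compare this with an ideal experiment whose $k$th observation is $\Pi_k(A_0-Y_k)+\sigma\Pi_k\Gamma$, where
$$Y_k=\sum_{j>k}w_ja_j^T-\sum_{j\ge k}w_{j+1}a_j^T.$$
The matrix $A_0-Y_k$ depends only on $t|k$ and $t'|k$. Hence, in the ideal experiment, $(x_k,y_k)$ is independent of the letters in positions $k$ and later. By Lemma 7(c),
$$\mathbb E\langle x_k,a_j\rangle^2\le9/d\quad(j\ge k),\qquad\mathbb E\langle w_j,y_k\rangle^2\le9/d\quad(j>k).$$
Lemma 7(a) and $|D|_\infty\le2$ now give $\mathbb E|\Pi_kY_k|_2^2\le144M/d$.

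Consider the joint law of $t,t'$ and the observations. By the chain rule, the relative entropy of the ideal law with respect to the true law is
$$\sum_{k\le N}\frac{\mathbb E|\Pi_kY_k|_2^2}{2\sigma^2}\le72\cdot10^4\,\frac{M^5\log d}d.$$
By Pinsker's inequality, we may assume that the total variation distance is at most $0.1$.

In the ideal experiment, $\hat x$ is independent of the last letter of $t$, conditionally on the other letters. Since $|\hat x|^2\le2M$, we get $\mathbb E\langle\hat x,a_M\rangle^2\le18M/d$. For small $c$, the events $\|\sigma\Gamma\|\le0.08$ and $|\langle\hat x,a_M\rangle|\le0.05$ therefore hold together with true probability at least $3/4$. Average over the seed, and then fix a suitable $A$. □

**Remark 1.** The upper bounds count queries, not arithmetic operations. They assume that auxiliary convex problems involving $C$, $Q$, and the norms can be solved. Algorithm 2 and the Frank–Wolfe iteration use the normalization, whereas Algorithm 1 and iteration (2) do not. The lower bounds hold even though all auxiliary computation is free.

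## 4. Application

We first consider the split common fixed point problem of [6]: find $x\in\operatorname{Fix}(S)$ with $Ax\in\operatorname{Fix}(T)$. Identity and constant mappings are closed and quasi-$\phi$-nonexpansive, and they satisfy the demiclosedness assumption of that paper.

**Theorem 5.** *There is a smooth, strictly convex space $E_2$ of dimension $d$ with the following property. Let $E_1=\ell_2$ and $1\le N\le\sqrt{d/\log d}$. For every deterministic algorithm with $N$ queries and full knowledge of $S$ and $T$, there is an instance with $S=I$, $T$ constant, $\|A\|\le1$, and a solution of norm at most $1$, such that*
$$\|A\hat x-TA\hat x\|\ge cN^{-1/2}.$$

*Proof.* Apply Lemma 8 with $M=\lfloor\sqrt{d/\log d}\rfloor+1$. The resulting space $E$ is $(N+1,432)$-evasive for all the stated $N$. Apply Lemma 6 with $E_2=E^*$, and let $T$ map every point to the single point of $Q$. Finally, replace the norm by a 2-equivalent smooth and strictly convex norm and rescale. This changes only $c$. □

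Thus no deterministic inertial, Halpern, viscosity, or hybrid modification improves the order of (2) in this space and range.

The next result concerns least squares over a convex body. The Frank–Wolfe method has error $O(1/N)$ for this problem. The usual lower bound for it restricts access to the body to linear minimization [24]. Here the body is completely known.

**Theorem 6.** *There is a symmetric convex body $B\subset\mathbb R^d$ with the following property. For $1\le N\le\sqrt{d/\log d}$ and every deterministic algorithm with $N$ queries, there are $A:\mathbb R^d\to\ell_2$ and a known $b\in A(B)$ such that $\max_{x\in B}|Ax|\le1$ and $|A\hat x-b|^2\ge c/N$.*

*Conversely, for every symmetric convex body and all data satisfying these two normalizations, $N$ queries suffice to find $\hat x\in B$ with*
$$|A\hat x-b|^2\le K\min\{N^{-1},dN^{-3}\}.$$

*Proof.* Take $B=B_E$ with $E$ as in the preceding proof, and apply Lemma 6 to $(E,\ell_2)$. The converse is Theorem 1. □

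Finally, consider $m\times m$ zero-sum games with entries in $[-1,1]$, where a query multiplies vectors by the payoff matrix and its transpose. A fixed accuracy can be reached with $O(\log m)$ queries [9]. The lower bounds in [10, 25] concern the dependence on the accuracy. We show that the dependence on $m$ is almost optimal.

**Theorem 7.** *For large $m$, a randomized algorithm that finds a $1/5$-optimal strategy for the minimizing player in every such game, with probability at least $1/2$, needs at least $c\log m/\log\log m$ queries.*

*Proof.* Take $M=\lfloor c\log m/\log\log m\rfloor$ and $d=M^6$. Then $2d^M\le m$, and the proof of Theorem 4 applies. Let both players choose among the vectors $\pm z_s$, repeating strategies to reach $m$ of them. Let the payoff be $\frac13\langle\tilde Az-w_1,z'\rangle$. A query to this matrix is simulated by one query to $\tilde A$.

When (17) holds, the entries lie in $[-1,1]$ and the value is at most $0.1/3$. After $M-1$ queries, with probability at least $3/4$, (17) holds and the output strategy concedes at least $0.8/3$. The difference exceeds $1/5$. □

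## 5. Examples

The following examples are derived from the theorems. No computer experiments are involved.

**Example 1.** Let $E_1$ be a Hilbert space and $\dim E_2=d$. The table lists orders of the number of queries, without logarithmic factors.

| Accuracy | Guarantee of (2) | Optimal, worst-case $E_2$ | Optimal, Euclidean $E_2$ |
|---|---|---|---|
| $d^{-1/8}$ | $d^{1/4}$ | $d^{1/4}$ | $d^{1/8}$ |
| $d^{-1/4}$ | $d^{1/2}$ | $d^{1/2}$ | $d^{1/4}$ |
| $d^{-1/2}$ | $d$ | $d^{2/3}$ | $d^{1/2}$ |
| $d^{-1}$ | $d^2$ | $d$ | $d$ |

The deterministic cost of leaving Hilbert space is largest at accuracy $d^{-1/4}$, where it is a factor of about $d^{1/4}$.

**Example 2.** If all the vectors $u_t$ were orthonormal, the identity $U_t^Tz_s=\mathbf 1_j$ would be exact, but the dimension would be exponential in $M$. Lemma 8 gives an $(M,1)$-evasive space of dimension $O(M^2\log M)$ for $M\geq2$. This is almost the least possible. If such a space $E$ has dimension $d$, then Lemma 6 and Theorem 1 give
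$$cM^{-1/2}\le e_{M-1}(E,\ell_2)\le K\sqrt d\,M^{-3/2},$$
so $d\ge cM^2$.

## 6. Conclusion

We determined, up to a logarithmic factor, the worst-case deterministic query complexity of the split feasibility problem between a Hilbert space and an arbitrary $d$-dimensional Banach space. The optimal residual changes from order $N^{-1/2}$ to order $\sqrt d\,N^{-3/2}$ near $N=\sqrt d$.

For two arbitrary spaces with the operator norm normalization, our bounds do not match. At a fixed accuracy, the deterministic exponent of $d$ lies between $1/2$ and $3/5$, and the randomized exponent lies between $1/5$ and $3/5$. We leave their exact values open.

## References

[1] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numerical Algorithms*, vol. 8, pp. 221–239, 1994.

[2] C. Byrne, "Iterative oblique projection onto convex sets and the split feasibility problem," *Inverse Problems*, vol. 18, pp. 441–453, 2002.

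[3] G. López, V. Martín-Márquez, F. Wang, and H.-K. Xu, "Solving the split feasibility problem without prior knowledge of matrix norms," *Inverse Problems*, vol. 28, Article ID 085004, 2012.

[4] F. Schöpfer, T. Schuster, and A. K. Louis, "An iterative regularization method for the solution of the split feasibility problem in Banach spaces," *Inverse Problems*, vol. 24, Article ID 055008, 2008.

[5] Z. Ma, L. Wang, and S.-S. Chang, "On the split feasibility problem and fixed point problem of quasi-ϕ-nonexpansive mapping in Banach spaces," *Numerical Algorithms*, vol. 80, pp. 1203–1218, 2019.

[6] G. Li, "A new study on Halpern and nonconvex combination algorithm for nonlinear mappings in Banach spaces with applications," *Journal of Mathematics*, vol. 2021, Article ID 6674427, 2021.

[7] S. Kwapień, "Isomorphic characterizations of inner product spaces by orthogonal series with vector valued coefficients," *Studia Mathematica*, vol. 44, pp. 583–595, 1972.

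[8] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *Journal of Complexity*, vol. 8, pp. 153–175, 1992.

[9] A. Nemirovski, "Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM Journal on Optimization*, vol. 15, pp. 229–251, 2004.

[10] G. Kornowski and O. Shamir, "The oracle complexity of simplex-based matrix games," arXiv:2412.06990.

[11] I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving zero-sum games with fewer matrix-vector products," arXiv:2509.04426, 2025.

[12] I. Karmarkar, L. O'Carroll, and A. Sidford, "Solving matrix games with near-optimal matvec complexity," arXiv:2601.02347, 2026.

[13] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *Journal of Complexity*, vol. 31, pp. 1–14, 2015.

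[14] M. V. Solodov and B. F. Svaiter, "A hybrid projection-proximal point algorithm," *Journal of Convex Analysis*, vol. 6, pp. 59–70, 1999.

[15] R. C. James, "A separable somewhat reflexive Banach space with nonseparable dual," *Bulletin of the American Mathematical Society*, vol. 80, pp. 738–743, 1974.

[16] L. J. Schulman, "Coding for interactive communication," *IEEE Transactions on Information Theory*, vol. 42, pp. 1745–1756, 1996.

[17] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde, "Model-based compressive sensing," *IEEE Transactions on Information Theory*, vol. 56, pp. 1982–2001, 2010.

[18] A. Wigderson and D. Xiao, "Derandomizing the Ahlswede–Winter matrix-valued Chernoff bound using pessimistic estimators, and applications," *Theory of Computing*, vol. 4, pp. 53–76, 2008.

[19] M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proceedings of the 50th ACM Symposium on Theory of Computing*, 2018.

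[20] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*, Cambridge University Press, 1997.

[21] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, North-Holland, 2001.

[22] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

[23] K. Ball, E. A. Carlen, and E. H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms," *Inventiones Mathematicae*, vol. 115, pp. 463–482, 1994.

[24] M. Jaggi, "Revisiting Frank–Wolfe: projection-free sparse convex optimization," in *Proceedings of the 30th International Conference on Machine Learning*, 2013.

[25] H. Hadiji, S. Sachs, T. van Erven, and W. M. Koolen, "Towards characterizing the first-order query complexity of learning (approximate) Nash equilibria in zero-sum matrix games," in *Advances in Neural Information Processing Systems*, vol. 36, 2023.
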